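\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,float}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\SAB}{$\mathcal{S}$-$\mathcal{AB}$}

\begin{document}
\title{A Short Proof of the Convergence Rate and Asymptotic Normality of the \SAB{} Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \SAB{} method is a stochastic gradient tracking method for optimization over directed networks. For strongly convex problems and diminishing step-sizes, Zhao and Liu proved that its mean square error has the order of the step-size and that its Polyak-Ruppert averages are asymptotically normal. This paper gives a short, self-contained proof of both theorems. Specifically, we first correct the weighted average of the iterates by a linear function of the tracking variables, so that it follows centralized stochastic gradient descent up to a disagreement error. The rate then follows from one scalar recursion, and the normality from summation by parts and the central limit theorem for i.i.d.\ vectors. The proof needs only second moments and no upper bound on the initial step-size.
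\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, a group of agents minimizes the sum of their private costs by exchanging messages along the edges of a graph. When the graph is directed, doubly stochastic weights may be unavailable. The $\mathcal{AB}$/push-pull method of Xin and Khan \cite{XK} and Pu et al.\ \cite{PSXN} works instead with one row stochastic and one column stochastic matrix. Xin et al.\ \cite{XSKK} introduce its stochastic version, \SAB{}, and analyze constant step-sizes. Pu and Nedi\'c \cite{PN} obtain the rate $\OO(1/k)$ for diminishing step-sizes and doubly stochastic weights.

Zhao and Liu \cite[Theorems 1 and 2]{ZL} establish the mean square rate and the asymptotic normality of \SAB{} for general weights. The obstacle is that the weighted average of the iterates is driven by noise that is correlated in time. They estimate the correlation between this noise and the iterates, and prove stability by extending a lemma of Bianchi et al.\ \cite{BFH} to coupled nonlinear inequalities with memory. For the normality they verify the conditions of a general averaging theorem \cite[Theorem 3.4.2]{Chen}, which requires almost sure estimates, summable autocovariances and a central limit theorem for martingale arrays.

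More recently, Zhao and Liu \cite{ZL2} prove asymptotic normality for a compositional variant. Liang et al.\ \cite{LLY} meet the same obstacle for nonconvex problems and constant step-sizes. They observe that the tracking noise telescopes, and exploit this through a descent analysis over blocks of iterations; see also You and Pu \cite{YP}. Dong et al.\ \cite{DXT} obtain a one-step analysis after adding variance reduction to the algorithm.

In this paper we keep the algorithm and remove the correlated noise by a change of variables. The contributions are the following.
\begin{itemize}
\item A reduction to stochastic gradient descent. We write \SAB{} as an iteration with a single $2n\times 2n$ mixing matrix. The left eigenvector of this matrix defines a corrected average, whose update gives equal weight to the current stochastic gradients of all agents (Lemma \ref{lem:dec}).
\item The convergence rate from one inequality. Stability and the rate come from the same one-step scalar recursion, with no sums over past iterates (Theorem \ref{thm:rate}).
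\item The asymptotic normality from the classical central limit theorem. We show directly that the sum of the errors of any agent is an i.i.d.\ sum plus a remainder of order $o(\sqrt{k})$ in mean (Theorem \ref{thm:clt}).
\end{itemize}

Several ingredients are known. Bin et al.\ \cite{BNMN} subtract the gradient from the tracker in the deterministic method. Koloskova et al.\ \cite{KLS} stack the consensus error with the step-size-scaled tracking error to obtain a block triangular matrix. The closest proof in form is that of Alghunaim \cite{Alg}, who uses such coordinates, an adapted norm and one Lyapunov function for constant step-sizes and doubly stochastic weights, where the average needs no correction. Our correction is an instance of the Poisson equation device of stochastic approximation \cite{BMP}, and may be seen as a one-step form of the telescoping in \cite{LLY}. The induction in Theorem \ref{thm:rate} is a version of Chung's lemma \cite{Chung}, and the summation by parts in Theorem \ref{thm:clt} is the usual argument for centralized averaging \cite{PJ,BM}. What we add is the reduction in Lemma \ref{lem:dec}, which makes these elementary arguments sufficient for \SAB{}.

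Section \ref{sec:model} states the problem, the method and the assumptions. Section \ref{sec:main} proves the two theorems. The appendix proves two standard facts about matrices.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\one$ for the all-ones vector in $\R^n$, $\I$ for an identity matrix and $\stackrel{d}{\to}$ for convergence in distribution. The letter $C$ denotes a finite deterministic constant that does not depend on the iteration index and may change from line to line.

\section{Problem setting and the \SAB{} method}\label{sec:model}
The agents in $\mathcal{V}=\{1,\dots,n\}$ solve
\[
\min_{x\in\R^d} f(x)=\sum_{j=1}^n f_j(x),\qquad f_j(x)=\E[g_j(x;\zeta_j)].
\]
The samples $(\zeta_{1,k},\dots,\zeta_{n,k})$, $k\ge0$, are independent copies of $(\zeta_1,\dots,\zeta_n)$. Samples of different agents within one iteration may be dependent. Let $\F_k$ be the $\sigma$-field generated by the samples of iterations $0,\dots,k-1$. Agent $i$ holds an iterate $x_{i,k}$ and a tracker $y_{i,k}$. Let $X_k,Y_k,G_k\in\R^{n\times d}$ have $i$-th rows $x_{i,k}^\T$, $y_{i,k}^\T$ and $\nabla g_i(x_{i,k};\zeta_{i,k})^\T$ respectively.

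\begin{algorithm}[H]
\caption{\SAB{} in matrix form}
\textbf{Require:} $X_0\in\R^{n\times d}$, $Y_0=G_0$, weight matrices $\A,\B$, step-sizes $\alpha_k=a/(k+b)^\alpha$ with $a,b>0$ and $\alpha\in(0,1]$.\\
\textbf{For} $k=0,1,\dots$ \textbf{do}
\begin{equation}\label{eq:alg}
X_{k+1}=\A X_k-\alpha_kY_k,\qquad Y_{k+1}=\B Y_k+G_{k+1}-G_k.
\end{equation}
\end{algorithm}

\begin{ass}[\textbf{objective function}]\label{ass:f}\leavevmode
\begin{itemize}
\item[(i)] $f$ is differentiable and $\mu$-strongly convex, with minimizer $x^*$.
\item[(ii)] With $\HH=\nabla^2f(x^*)$, there is $c>0$ such that $\|\nabla f(x)-\HH(x-x^*)\|\le c\|x-x^*\|^2$ for all $x$.
\item[(iii)] There is $L>0$ such that, for all $i\in\mathcal V$ and $x,y\in\R^d$,
\begin{gather*}
\E[\nabla g_i(x;\zeta_i)]=\nabla f_i(x),\qquad \E\|\nabla g_i(x^*;\zeta_i)\|^2<\infty,\\
\E\|\nabla g_i(x;\zeta_i)-\nabla g_i(y;\zeta_i)\|^2\le L^2\|x-y\|^2.
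\end{gather*}
\end{itemize}
\end{ass}

Parts (i) and (ii) are those of \cite{ZL}. In place of (iii), that paper assumes, for some $p>2$, that the gradient noise has uniformly bounded $p$-th moments and that $\nabla g_i(\cdot;\zeta_i)$ has a Lipschitz constant with finite $p$-th moment. This implies (iii); the unbiasedness follows by dominated convergence.

\begin{ass}[\textbf{weight matrices and networks}]\label{ass:net}\leavevmode
\begin{itemize}
\item[(i)] $\A$ and $\B$ are nonnegative with positive diagonals, $\A\one=\one$ and $\one^\T\B=\one^\T$.
\item[(ii)] Some node is the root of a spanning tree both in the graph of $\A$ and in the graph of $\B^\T$. Here the graph of a matrix has an edge from $j$ to $i$ when its $(i,j)$ entry is positive.
\end{itemize}
\end{ass}

This is the network assumption of \cite{PSXN,ZL}. It yields probability vectors $\pi,\nu$ with $\pi^\T\A=\pi^\T$, $\B\nu=\nu$ and
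\begin{equation}\label{eq:perron}
\A^k\to\one\pi^\T,\qquad \B^k\to\nu\one^\T,\qquad \kappa:=\pi^\T\nu>0;
\end{equation}
see Lemma \ref{lem:mat}(i) in the appendix. In the notation of \cite{ZL}, $\pi=u/n$, $\nu=v/n$ and $\kappa=u^\T v/n^2$. The weighted average of the iterates is $\bar x_k=\sum_i\pi_ix_{i,k}$.

Since $\A\one=\one$, the method commutes with translations, so we take $x^*=0$ in all proofs. The samples of iteration $k$ are independent of $\F_k$. Hence Assumption \ref{ass:f}(iii) gives, for square integrable $\F_k$-measurable vectors $z,z'$,
\begin{equation}\label{eq:oracle}
\begin{gathered}
\E[\nabla g_j(z;\zeta_{j,k})\mid\F_k]=\nabla f_j(z),\qquad
\E\|\nabla g_j(z;\zeta_{j,k})\|^2\le C(1+\E\|z\|^2),\\
\E\|\nabla g_j(z;\zeta_{j,k})-\nabla g_j(z';\zeta_{j,k})\|^2\le L^2\,\E\|z-z'\|^2.
\end{gathered}
\end{equation}
Finally, put $\alpha_{-1}=\alpha_0$ and
\[
h_k(x):=\sum_{j=1}^n\nabla g_j(x;\zeta_{j,k}),\qquad \delta_k:=\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\ge0 .
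\]
Thus $h_k$ is the centralized stochastic gradient of $f$. The mean value theorem gives $\delta_k=\OO(k^{\alpha-1})$, and $\delta_k=1/a$ for $k\ge1$ if $\alpha=1$. In particular $\{\delta_k\}$ is bounded.

\section{Convergence rate and asymptotic normality}\label{sec:main}
We first split \SAB{} into a point $\theta_k$, which follows perturbed stochastic gradient descent, and a disagreement $D_k$, which follows a stable linear recursion.

\begin{lem}\label{lem:dec}
Let Assumptions \ref{ass:f}(i), \ref{ass:f}(iii) and \ref{ass:net} hold, with $x^*=0$. There are a deterministic matrix $\Q\in\R^{2n\times2n}$ with spectral radius less than one, and square integrable $\F_k$-measurable $\theta_k\in\R^d$ and $D_k\in\R^{2n\times d}$, such that $\|x_{i,k}-\theta_k\|\le\|D_k\|$ for all $i\in\mathcal V$ and
\begin{align}
\theta_{k+1}&=\theta_k-\kappa\alpha_k\big(h_k(\theta_k)+r_k\big), & \E\|r_k\|^2&\le C\,\E\|D_k\|^2,\label{eq:slow}\\
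D_{k+1}&=\Q D_k-\alpha_kR_k, & \E\|R_k\|^2&\le C\big(1+\E\|\theta_k\|^2+\E\|D_k\|^2\big).\label{eq:fast}
\end{align}
\end{lem}

\begin{proof}
We rewrite the method with one mixing matrix, find its eigenvectors, and project.

\textbf{Step 1.} Put $P_k=\alpha_{k-1}(Y_k-G_k)$ and $\hat\B=\B-\nu\one^\T$. By the definition of $\delta_k$ and by \eqref{eq:alg},
\[
\alpha_kY_k=P_k+\alpha_k(G_k-\delta_kP_k),\qquad P_{k+1}=\B(\alpha_kY_k)-\alpha_kG_k .
\]
Induction in \eqref{eq:alg} gives $\one^\T Y_k=\one^\T G_k$, so $\one^\T P_k=0$ and $\B P_k=\hat\B P_k$. Therefore
\begin{equation}\label{eq:aug}
W_{k+1}=\M W_k-\alpha_kU_k,
\end{equation}
where
\[
W_k=\begin{pmatrix}X_k\\P_k\end{pmatrix},\qquad
\M=\begin{pmatrix}\A&-\I\\0&\hat\B\end{pmatrix},\qquad
U_k=\begin{pmatrix}G_k-\delta_kP_k\\(\I-\B)G_k+\delta_k\B P_k\end{pmatrix}.
\]
As $P_0=0$, induction with \eqref{eq:oracle} and \eqref{eq:aug} shows that $W_k$ is $\F_k$-measurable and square integrable.

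\textbf{Step 2.} By \eqref{eq:perron}, the powers of $\A$ converge to a matrix of rank one, and $\hat\B^k=\B^k-\nu\one^\T\to0$. So $1$ is a simple eigenvalue of the block triangular matrix $\M$, and its other eigenvalues lie in the open unit disc. Define
\[
w^\T=\pi^\T(\I-\hat\B)^{-1},\qquad e=\begin{pmatrix}\one\\0\end{pmatrix},\qquad \ell=\begin{pmatrix}\pi\\-w\end{pmatrix},\qquad \Q=\M-e\ell^\T .
\]
Then $\M e=e$ and $\ell^\T e=1$, and the identity $w^\T=\pi^\T+w^\T\hat\B$ gives $\ell^\T\M=\ell^\T$. The matrix $\Q$ vanishes on $e$ and agrees with $\M$ on the invariant complement $\ker\ell^\T$. Its spectral radius is thus less than one.

Since $\hat\B\nu=0$, multiplying the same identity by $\nu$ gives $w^\T\nu=\kappa$. Hence $\pi^\T+w^\T\B=w^\T+\kappa\one^\T$, and
\begin{equation}\label{eq:key}
\ell^\T U_k=(\pi^\T+w^\T\B-w^\T)G_k-\delta_k(\pi^\T+w^\T\B)P_k=\kappa\one^\T G_k-\delta_kw^\T P_k .
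\end{equation}

\textbf{Step 3.} Set
\[
\theta_k=W_k^\T\ell=\bar x_k-P_k^\T w,\qquad D_k=(\I-e\ell^\T)W_k=\begin{pmatrix}X_k-\one\theta_k^\T\\P_k\end{pmatrix}.
\]
Both $\|x_{i,k}-\theta_k\|$ and $\|P_k\|$ are at most $\|D_k\|$. Multiplying \eqref{eq:aug} by $\ell^\T$ and using \eqref{eq:key} gives the recursion in \eqref{eq:slow}, with
\[
r_k=\sum_{j=1}^n\big(\nabla g_j(x_{j,k};\zeta_{j,k})-\nabla g_j(\theta_k;\zeta_{j,k})\big)-\frac{\delta_k}{\kappa}P_k^\T w .
\]
Multiplying \eqref{eq:aug} by $\I-e\ell^\T$ and using $(\I-e\ell^\T)\M=\Q=\Q(\I-e\ell^\T)$ gives the recursion in \eqref{eq:fast}, with $R_k=(\I-e\ell^\T)U_k$. Since $\{\delta_k\}$ is bounded, $\|R_k\|\le C(\|G_k\|+\|P_k\|)$, and both moment bounds follow from \eqref{eq:oracle}.
\end{proof}

Identity \eqref{eq:key} is where the correlated noise disappears. The increment of $\bar x_k$ contains the accumulated past noise $-\pi^\T P_k$, which is as large as the gradient step itself. In the increment of $\theta_k$, the variable $P_k$ carries the extra factor $\alpha_k\delta_k$, so the Cauchy-Schwarz inequality suffices to control it.

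\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:f}(i), \ref{ass:f}(iii) and \ref{ass:net} hold, and let $\alpha_k=a/(k+b)^\alpha$ with $a,b>0$. Assume that $\alpha\in(0,1)$, or that $\alpha=1$ and $a>1/(2\kappa\mu)$. Then for every $i\in\mathcal V$,
\[
\E\|\bar x_k-x^*\|^2=\OO(\alpha_k),\qquad \E\|x_{i,k}-\bar x_k\|^2=\OO(\alpha_k^2).
\]
In particular, for $\alpha=1$ the mean square errors of $\bar x_k$ and of each $x_{i,k}$ are $\OO(1/k)$.
\end{thm}

\begin{proof}
Choose a norm $\|\cdot\|_\Q$ on $\R^{2n\times d}$ and $\rho\in(0,1)$ with $\|\Q D\|_\Q\le\rho\|D\|_\Q$ for all $D$ (Lemma \ref{lem:mat}(ii)). This norm is equivalent to $\|\cdot\|$. Put
\[
s_k=\big(\E\|\theta_k\|^2\big)^{1/2},\qquad q_k=\big(\E\|D_k\|_\Q^2\big)^{1/2},\qquad V_k=s_k^2+q_k^2 .
\]

\textbf{Step 1.} By \eqref{eq:oracle} and strong convexity, $\E\langle\theta_k,h_k(\theta_k)\rangle=\E\langle\theta_k,\nabla f(\theta_k)\rangle\ge\mu s_k^2$. Also $\E\|h_k(\theta_k)+r_k\|^2\le C(1+V_k)$. Expanding the square in \eqref{eq:slow}, and applying Minkowski's inequality to \eqref{eq:fast}, we get
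\begin{align}
s_{k+1}^2&\le(1-2\kappa\mu\alpha_k)s_k^2+C\alpha_ks_kq_k+C\alpha_k^2(1+V_k),\label{eq:s}\\
q_{k+1}&\le\rho q_k+C\alpha_k\sqrt{1+V_k}.\label{eq:q}
\end{align}
Add the square of \eqref{eq:q} to \eqref{eq:s}. The two cross terms total at most $C\alpha_kq_k\sqrt{1+V_k}$, which Young's inequality bounds by $(\rho-\rho^2)q_k^2+C\alpha_k^2(1+V_k)$. Thus
\[
V_{k+1}\le(1-2\kappa\mu\alpha_k)s_k^2+\rho q_k^2+C\alpha_k^2(1+V_k).
\]
The condition on the step-size says that $\lim_k\delta_k<2\kappa\mu$. Fix $\lambda$ strictly between these two numbers. For large $k$ we have $\rho\le1-2\kappa\mu\alpha_k$ and $C\alpha_k\le2\kappa\mu-\lambda$. So there are $k_0\ge1$ and $\varepsilon,C_0>0$ such that, for $k\ge k_0$,
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\lambda\alpha_k)V_k+C_0\alpha_k^2,\qquad \lambda\alpha_k\le1,\qquad \lambda-\delta_k\ge\varepsilon .
\end{equation}

\textbf{Step 2.} Let $K=\max\{C_0/\varepsilon,\,V_{k_0}/\alpha_{k_0-1}\}$. If $V_k\le K\alpha_{k-1}$ for some $k\ge k_0$, then \eqref{eq:V} and $\alpha_{k-1}=\alpha_k+\delta_k\alpha_k\alpha_{k-1}\ge\alpha_k$ give
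\[
V_{k+1}\le K\alpha_k-K(\lambda-\delta_k)\alpha_k\alpha_{k-1}+C_0\alpha_k^2\le K\alpha_k .
\]
By induction, and since $\alpha_{k-1}/\alpha_k\to1$, we obtain $V_k=\OO(\alpha_k)$. Now \eqref{eq:q} reads $q_{k+1}\le\rho q_k+C\alpha_k$. For large $k$ this implies $q_{k+1}/\alpha_{k+1}\le\frac{1+\rho}{2}\,q_k/\alpha_k+C$, so $q_k/\alpha_k$ is bounded. We have shown that
\begin{equation}\label{eq:rates}
\E\|\theta_k\|^2=\OO(\alpha_k),\qquad \E\|D_k\|^2=\OO(\alpha_k^2).
\end{equation}
Every $x_{i,k}$, and hence their convex combination $\bar x_k$, lies within distance $\|D_k\|$ of $\theta_k$. The theorem follows.
\end{proof}

Theorem \ref{thm:rate} contains \cite[Theorem 1]{ZL}, which assumes $\alpha>1/2$, an upper bound on $a/b^\alpha$ and, when $\alpha=1$, the stronger condition $a>1/(\kappa\mu)$. We turn to the Polyak-Ruppert averages.

\begin{thm}\label{thm:clt}
Let Assumptions \ref{ass:f} and \ref{ass:net} hold, and let $\alpha_k=a/(k+b)^\alpha$ with $a,b>0$ and $\alpha\in(1/2,1)$. Then for every $i\in\mathcal V$,
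\begin{equation}\label{eq:lin}
\E\bigg\|\sum_{t=0}^{k-1}(x_{i,t}-x^*)+\HH^{-1}\sum_{t=0}^{k-1}h_t(x^*)\bigg\|=\OO\big(k^{\alpha/2}+k^{1-\alpha}\big).
\end{equation}
Consequently, with $\mathbf S=\mathrm{Cov}\big(\sum_{j=1}^n\nabla g_j(x^*;\zeta_j)\big)$,
\begin{equation}\label{eq:clt}
\frac1{\sqrt k}\sum_{t=0}^{k-1}(x_{i,t}-x^*)\stackrel{d}{\longrightarrow}N\big(0,\HH^{-1}\mathbf S\HH^{-1}\big).
\end{equation}
\end{thm}

\begin{proof}
Put
\[
\epsilon_t=h_t(\theta_t)-h_t(0)-\nabla f(\theta_t),\qquad
\eta_t=r_t+\big(\nabla f(\theta_t)-\HH\theta_t\big)+\HH(\theta_t-x_{i,t}),
\]
so that $h_t(\theta_t)+r_t=\HH x_{i,t}+h_t(0)+\epsilon_t+\eta_t$. Dividing \eqref{eq:slow} by $\kappa\alpha_t$ and summing gives
\begin{equation}\label{eq:sum}
\sum_{t=0}^{k-1}\big(\HH x_{i,t}+h_t(0)\big)=\frac1\kappa\sum_{t=0}^{k-1}\frac{\theta_t-\theta_{t+1}}{\alpha_t}-\sum_{t=0}^{k-1}\epsilon_t-\sum_{t=0}^{k-1}\eta_t .
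\end{equation}
We bound the three sums on the right by means of \eqref{eq:rates}.

For the first, summation by parts yields
\[
\sum_{t=0}^{k-1}\frac{\theta_t-\theta_{t+1}}{\alpha_t}=\frac{\theta_0}{\alpha_0}-\frac{\theta_k}{\alpha_{k-1}}+\sum_{t=1}^{k-1}\delta_t\theta_t .
\]
Since $\E\|\theta_t\|=\OO(t^{-\alpha/2})$ and $\delta_t=\OO(t^{\alpha-1})$, its expected norm is $\OO(k^{\alpha/2})$.

For the second, $\epsilon_t$ is the $\F_{t+1}$-measurable vector $h_t(\theta_t)-h_t(0)$ minus its conditional mean given $\F_t$. The $\epsilon_t$ are therefore orthogonal, and \eqref{eq:oracle} gives
\[
\E\bigg\|\sum_{t=0}^{k-1}\epsilon_t\bigg\|^2=\sum_{t=0}^{k-1}\E\|\epsilon_t\|^2\le n^2L^2\sum_{t=0}^{k-1}\E\|\theta_t\|^2=\OO(k^{1-\alpha}).
\]
Its expected norm is thus $\OO(k^{(1-\alpha)/2})$.

For the third, Lemma \ref{lem:dec} and Assumption \ref{ass:f}(ii) give
\[
\E\|\eta_t\|\le C\big(\E\|D_t\|^2\big)^{1/2}+c\,\E\|\theta_t\|^2=\OO(\alpha_t),
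\]
so its expected norm is $\OO(k^{1-\alpha})$.

Strong convexity gives $\HH\succeq\mu\I$, and multiplying \eqref{eq:sum} by $\HH^{-1}$ proves \eqref{eq:lin}. The right side of \eqref{eq:lin} is $o(\sqrt k)$ because $1/2<\alpha<1$. The vectors $h_t(x^*)$ are i.i.d.\ with mean $\nabla f(x^*)=0$ and covariance $\mathbf S$. The classical central limit theorem and Slutsky's theorem now give \eqref{eq:clt}.
\end{proof}

Theorem \ref{thm:clt} contains \cite[Theorem 2]{ZL}. As the i.i.d.\ sum in \eqref{eq:lin} does not depend on $i$, the normalized sums of all agents converge jointly to the same Gaussian vector. For the estimation of the limiting covariance and for numerical experiments, which we do not revisit, see \cite{ZL}.

\appendices
\section{Two standard results on matrices}
\begin{lem}\label{lem:mat}\leavevmode
\begin{itemize}
\item[(i)] Under Assumption \ref{ass:net}, there are probability vectors $\pi,\nu$ satisfying $\pi^\T\A=\pi^\T$, $\B\nu=\nu$ and \eqref{eq:perron}.
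\item[(ii)] If $\Q\in\R^{m\times m}$ has spectral radius less than one, there are a norm $\|\cdot\|_\Q$ on $\R^{m\times d}$ and $\rho\in(0,1)$ such that $\|\Q D\|_\Q\le\rho\|D\|_\Q$ for all $D$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $o$ be a common root. Every node is reached from $o$ by a path that can be padded with self-loops to length $n$. So all entries in column $o$ of $\A^n$ are at least some $\beta>0$. For $z\in\R^n$, the intervals $[\min_i(\A^kz)_i,\max_i(\A^kz)_i]$ are nested. Every entry of $\A^nz$ lies in $\beta z_o+(1-\beta)[\min_iz_i,\max_iz_i]$, so the lengths of these intervals are multiplied by at most $1-\beta$ every $n$ steps. Hence $\A^k\to\one\pi^\T$ for a probability vector $\pi$. Passing to the limit in $\A^{k+1}=\A^k\A$ gives $\pi^\T\A=\pi^\T$, and then $\pi_o=(\pi^\T\A^n)_o\ge\beta$. The same argument applied to $\B^\T$ gives $\nu$, with $\nu_o>0$. Thus $\kappa\ge\pi_o\nu_o>0$.

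(ii) The powers of $\Q$ decay geometrically, so $\|D\|_\Q^2=\sum_{j\ge0}\|\Q^jD\|^2$ defines a norm with $\|D\|^2\le\|D\|_\Q^2\le\Gamma\|D\|^2$ for some $\Gamma>1$. Then $\|\Q D\|_\Q^2=\|D\|_\Q^2-\|D\|^2\le(1-1/\Gamma)\|D\|_\Q^2$.
\end{proof}

\end{document}
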